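# On the Limits of Spectral Learning for Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

For a large class of matrix norms, Argyriou, Micchelli and Pontil showed that every minimal norm interpolant is a linear combination of the data multiplied by a positive semidefinite matrix. We study how far this representer theorem extends to $d\times\cdots\times d$ tensors of order $k\ge3$, allowing one positive semidefinite factor in each mode. Such a theorem forces a large sample size. If an orthogonally invariant norm satisfies it, then any fixed set of fewer than $d^{k-1}$ linear measurements recovers almost no rank one tensor. For Gaussian measurements, fixed $k$ and $r=o(d)$, such a norm needs $(2-o(1))rd^{k-1}$ measurements to recover the unit diagonal tensor of rank $r$ exactly. The trace norm of a single unfolding attains this bound, including the constant. Without invariance, $(1-o(1))rd^{k-1}$ Gaussian measurements are still needed to recover a suitable rank $r$ tensor with vanishing error. The main tool is a rigidity theorem: for large $d$, after a change of basis in each mode, every norm with this representer theorem equals the Frobenius norm on all tensors whose unfoldings have flat spectra.

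**Keywords:** minimal norm interpolation, multi-task learning, orthogonally invariant norms, representer theorem, sample complexity, tensor learning

## 1. Introduction

This paper concerns learning a tensor $W\in V:=(\mathbb R^d)^{\otimes k}$ from linear measurements by solving

$$\min\{E(I(W),y)+\gamma\|W\|:W\in V\}.\tag{1}$$

Here $I:V\to\mathbb R^m$ is linear, $y$ is the vector of observations, $E$ is a loss function and $\gamma>0$. Problems of this kind arise in multi-task learning when the tasks carry several indices (Romera-Paredes et al., 2013).

For matrices, Argyriou et al. (2010, Theorem 16) proved that the solutions have the form $\hat W=I^*(c)R$, with $c\in\mathbb R^m$ and $R$ positive semidefinite, whenever the norm is admissible orthogonally invariant. The trace norm is the main example. For tensors, it is natural to allow one such matrix per mode:

$$\hat W=(R_1\otimes\cdots\otimes R_k)\,I^*(c),\qquad R_1,\dots,R_k\succeq0.\tag{2}$$

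This says that $\hat W$ is a kernel machine for a product kernel whose factors are learned from the data. Product kernels are a standard model in multi-task learning (Bonilla et al., 2008).

One obtains (2) trivially by unfolding the tensor into a $d^{k-1}\times d$ matrix and using the trace norm. Only one factor is then learned, and recovering a rank one tensor takes on the order of $d^{k-1}$ Gaussian measurements. The tensor nuclear norm needs only $O(d)$ for fixed $k$. It is therefore reasonable to look for a norm which keeps (2) and gains by learning all $k$ factors. The form of (2) is no obstacle in itself: a rank one tensor can be written in this way as soon as it is not orthogonal to all the data.

We show that no such gain is possible, in the following senses. Let $k\ge3$ be fixed, and consider any norm whose minimal norm interpolants all satisfy (2).

- If the norm is orthogonally invariant and $m<d^{k-1}$, then for every operator $I$ almost no rank one tensor is a solution (Corollary 7).
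- Let $I$ be Gaussian, $d\to\infty$, $r=o(d)$ and $m\le\rho rd^{k-1}$ with $\rho<1$. For some rank $r$ tensor depending only on the norm, every solution has relative error at least $1-\sqrt\rho-o(1)$, with high probability (Theorem 10). No invariance is assumed here.
- For Gaussian $I$ and $r=o(d)$, the best threshold among orthogonally invariant norms for exact recovery of the unit diagonal tensor of rank $r$ is $(2+o(1))rd^{k-1}$. It is attained by the trace norm of one unfolding (Theorem 11).

Section 2 fixes the notation and defines the class of norms. Section 3 proves the rigidity theorem. Section 4 derives the lower bounds and compares them with earlier work. The facts we need about tensor scaling are proved in the appendix.

## 2. Background

### 2.1 Notation

Throughout, $k\ge3$, $N=d^k$ and $\mathbb N_k=\{1,\dots,k\}$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $|\cdot|_{\rm op}$ for the operator norm. The unfolding of $W$ along mode $j$ is the $d\times d^{k-1}$ matrix $W_{(j)}$. For a $d\times d$ matrix $A$, the operator $A^{[j]}$ applies $A$ in mode $j$, so that

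$$\langle A^{[j]}W,X\rangle=\operatorname{tr}(AW_{(j)}X_{(j)}^\top).$$

A *product operator* is an operator $g_1\otimes\cdots\otimes g_k$ on $V$. We denote by $\mathcal O$, $\mathcal G$ and $\mathcal P$ the sets of product operators whose factors are, respectively, orthogonal, of determinant one, and positive semidefinite.

Let $\mathcal A$ be the space of operators $\sum_jA_j^{[j]}$ with symmetric $A_j$, and let $\mathcal A_0$ be the subspace obtained from traceless $A_j$. The invertible elements of $\mathcal P$ are the operators $e^A$ with $A\in\mathcal A$. Every $g\in\mathcal G$ has a polar decomposition $oe^A$ with $o\in\mathcal O$ and $A\in\mathcal A_0$.

A norm on $V$ is *orthogonally invariant* (an OI-norm) if $\|oW\|=\|W\|$ for all $o\in\mathcal O$ and $W\in V$. The dual of a norm is written $\|\cdot\|_D$, and its subdifferential at $W\neq0$ is

$$\partial\|W\|=\{X:\|X\|_D=1,\ \langle X,W\rangle=\|W\|\}.$$

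### 2.2 Regularization and Interpolation with Tensors

For $y$ in the range of $I$, consider the interpolation problem

$$\min\{\|W\|:I(W)=y\}.\tag{3}$$

Every solution $\hat W$ of (1) solves (3) with $I(\hat W)$ in place of $y$. By convex duality, a feasible $\hat W\ne0$ solves (3) if and only if

$$I^*(c)\in\partial\|\hat W\|\quad\text{for some }c\in\mathbb R^m.\tag{4}$$

**Definition 1** *A norm on $V$ is* product-admissible *if, for every $m$, $I$ and $y$, every solution of (3) equals $RI^*(c)$ for some $R\in\mathcal P$ and $c\in\mathbb R^m$.*

The dependence of $R$ and $c$ on the data is unrestricted, and $R$ may be singular.

**Lemma 2** *A norm is product-admissible if and only if, for every $W\ne0$ and $X\in\partial\|W\|$, there is $R\in\mathcal P$ with $W=RX$.*

**Proof** Sufficiency follows from (4). Conversely, $W$ solves (3) for the single measurement $\langle X,\cdot\rangle$. Hence $W=cRX$ for a scalar $c$. Since $\|W\|=c\langle RX,X\rangle$, this scalar is positive and can be absorbed into $R$. ■

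The trace norm of an unfolding is product-admissible by the theorem of Argyriou et al. (2010) quoted above. Lemma 2 shows that if $\|\cdot\|$ is product-admissible and $g$ is an invertible product operator, then so is $W\mapsto\|gW\|$.

There are also examples which use all modes equally. Define a norm through its dual,

$$\|X\|_D^2=\max\{\langle X,(D_1^{1/k}\otimes\cdots\otimes D_k^{1/k})X\rangle:D_j\succeq0,\ \operatorname{tr}D_j=1\}.$$

If $X\in\partial\|W\|$, then $W$ is a positive multiple of $\bar RX$, where $\bar R$ is a convex combination of maximizing operators. The map $(D_j)\mapsto\bigotimes_jD_j^{1/k}$ is concave for the semidefinite order (Lieb, 1973; Ando, 1979). Taking the same combination of the $D_j$ therefore gives a feasible product operator $R\succeq\bar R$. Maximality forces $\langle X,(R-\bar R)X\rangle=0$, so $\bar RX=RX$.

## 3. Duality and Balanced Tensors

A tensor $B$ is *balanced* if each $B_{(j)}B_{(j)}^\top$ is a multiple of the identity. Equivalently, $\langle AB,B\rangle=0$ for all $A\in\mathcal A_0$. The set $\mathcal B$ of balanced tensors with $|B|=1$ is invariant under $\mathcal O$ and is defined by the equations

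$$\langle AB,B\rangle=\operatorname{tr}(A)/N,\qquad A\in\mathcal A.\tag{5}$$

**Theorem 3** *There is $d_0(k)$ such that the following holds for $d\ge d_0(k)$. For every product-admissible norm there is an invertible $P\in\mathcal P$ with*

$$\|PB\|=\|P^{-1}B\|_D=|B|\qquad\text{for all balanced }B.$$

*If the norm is orthogonally invariant, then $P$ is a multiple of the identity.*

To see why this limits learning, note that the diagonal tensor $\sum_ie_i^{\otimes k}$ is balanced and has rank $d$. A Gaussian tensor is nearly balanced and has rank of order $d^{k-1}$. An invariant product-admissible norm assigns nearly the same value to these two tensors once they are scaled to the same Euclidean length.

Call $W$ *stable* if $A_+W\ne0$ for every nonzero $A\in\mathcal A_0$, where $A_+$ is the positive part of the symmetric operator $A$. Let $\mathcal B^\circ$ be the set of stable elements of $\mathcal B$. The next lemma is proved in Appendix A.

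**Lemma 4**

*(a) The stable tensors form an open set, invariant under invertible product operators. If $W$ is stable, then its unfoldings have rank $d$, and $g\mapsto|gW|$ has compact sublevel sets on $\mathcal G$.*

*(b) For $B\in\mathcal B^\circ$, the map $A\mapsto AB$ is injective on $\mathcal A$. The set $\mathcal B^\circ$ is a smooth manifold.*

*(c) For $d\ge d_0(k)$, the set $\mathcal B^\circ$ is connected and dense in $\mathcal B$.*

Let $\Gamma$ be the set of pairs $(X,W)$ such that $X$ is a subgradient of $\frac12\|\cdot\|^2$ at $W$, that is,

$$\Gamma=\{(X,W):\langle X,W\rangle=\|W\|^2=\|X\|_D^2\}.$$

For a product-admissible norm, every such pair satisfies $W=RX$ for some $R\in\mathcal P$. We regard this as a system of first order differential equations for the norm. The next lemma propagates information along the characteristics of this system, without assuming that the norm is smooth.

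**Lemma 5** *For a product-admissible norm, the set $\{B\in\mathcal B^\circ:(B,B)\in\Gamma\}$ is open in $\mathcal B^\circ$.*

**Proof** For $Z\in V$, let $W(Z)$ minimize $\frac12\|W\|^2+\frac12|W-2Z|^2$. Then $(2Z-W(Z),W(Z))$ is the unique pair in $\Gamma$ with sum $2Z$. Proximal maps are Lipschitz gradient fields (Moreau, 1965), and hence so is

$$H(Z):=W(Z)-Z.$$

Note that $H(Z)=0$ exactly when $(Z,Z)\in\Gamma$. Choose $R(Z)\in\mathcal P$ with $W(Z)=R(Z)(2Z-W(Z))$. Then

$$H(Z)=(R(Z)-\mathrm{Id})(R(Z)+\mathrm{Id})^{-1}Z.\tag{6}$$

Fix $B_0\in\mathcal B^\circ$ with $H(B_0)=0$. The constants below may depend on $B_0$.

*Step 1: $R(Z)\to\mathrm{Id}$ as $Z\to B_0$.* Let $Z_n\to B_0$. It suffices to prove convergence along a subsequence, so we may assume that orthonormal eigenbases of the factors of $R(Z_n)$ converge. Expand $B_0$ in the limiting product basis.

Since $H(Z_n)\to0$, equation (6) shows that the eigenvalue of $R(Z_n)$ tends to one at each multi-index in the support of $B_0$. Every index of every mode occurs in this support, because $B_0$ is balanced. Thus all factors are eventually invertible, and $R(Z_n)=e^{2A_n}$ with $A_n\in\mathcal A$.

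Let $A_n'\in\mathcal A$ have the same eigenvalues as $A_n$, placed in the limiting basis. Then $A_n'B_0\to0$. Lemma 4(b) gives $A_n'\to0$, and so $A_n\to0$.

*Step 2: Lipschitz dependence.* Near $B_0$ we can now write

$$H(Z)=\tanh(A(Z))Z,$$

where $A(Z)\in\mathcal A$ is small. By Lemma 4(b), there is $c>0$ such that

$$|(\tanh A-\tanh A')Z|\ge c|A-A'|_{\rm op}$$

for all small $A,A'\in\mathcal A$ and all $Z$ near $B_0$. It follows that

$$c|A(Z)|_{\rm op}\le|H(Z)|,\qquad c|A(Z)-A(Z')|_{\rm op}\le|H(Z)-H(Z')|+|Z-Z'|.$$

In particular, $A(\cdot)$ is Lipschitz near $B_0$ and differentiable almost everywhere. At a point of differentiability, let $A_h\in\mathcal A$ be its derivative in the direction $h$. Then $|A_h|_{\rm op}=O(|h|)$ and

$$DH(Z)h=A_hZ+O(|H(Z)|\,|h|).\tag{7}$$

The derivative $DH(Z)$ is symmetric, since $H$ is a gradient.

*Step 3: propagation.* Let $B(t)$, $0\le t\le1$, be a smooth path in $\mathcal B^\circ$ which starts at $B_0$ and stays close to it. Differentiating (5) gives

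$$\langle AB(t),\dot B(t)\rangle=0,\qquad A\in\mathcal A.\tag{8}$$

By Fubini's theorem, for almost every small $z\in V$, the map $A(\cdot)$ is differentiable at $Z=B(t)+z$ for almost every $t$. At these points, symmetry together with (7) and (8) gives, for every $h$,

$$\langle DH(Z)\dot B,h\rangle=\langle\dot B,DH(Z)h\rangle=O\big((|z|+|H(Z)|)\,|h|\big).$$

The Lipschitz function $f(t)=H(B(t)+z)$ therefore satisfies $|f'|\le C(|z|+|f|)$ almost everywhere, and $|f(0)|\le C|z|$. Gronwall's inequality gives $|f(t)|\le C'|z|$. Letting $z\to0$, we obtain $H(B(t))=0$. Such paths cover a neighborhood of $B_0$ in the manifold $\mathcal B^\circ$. ■

**Proof of Theorem 3** By Lemma 4, a stable tensor exists and the norm attains its minimum on the $\mathcal G$-orbit of that tensor, say at $W$. Let $C=\sum_jC_j^{[j]}$, where the $C_j$ are traceless but not necessarily symmetric. The right derivative of $\|e^{tC}W\|$ at zero is nonnegative, so

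$$\max\{\langle X,CW\rangle:X\in\partial\|W\|\}\ge0.$$

The tensors $CW$ form a subspace. By separation, the compact convex set $\partial\|W\|$ meets its orthogonal complement. After rescaling, we obtain $(X,W)\in\Gamma$ with $\langle X,CW\rangle=0$ for all such $C$.

Write $W=RX$ with $R\in\mathcal P$. The unfoldings of $W$ have rank $d$, so $R$ is invertible. Put $P=R^{1/2}$ and $B_0=P^{-1}W=PX$. This tensor is stable. It is also balanced, because for $A\in\mathcal A_0$ we have

$$\langle AB_0,B_0\rangle=\langle PAP^{-1}W,X\rangle=0.$$

The norm $\|P\cdot\|$ is product-admissible, and its dual is $\|P^{-1}\cdot\|_D$. Its set $\Gamma$ is a closed cone containing $(B_0,B_0)$. By Lemmas 5 and 4(c), this cone contains $(B,B)$ for every balanced $B$. This proves the first assertion.

If the norm is orthogonally invariant, then for $B\in\mathcal B$ and $o\in\mathcal O$,

$$\langle P^{-1}B,o^\top PoB\rangle\le\|P^{-1}B\|_D\,\|PoB\|=1.$$

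Averaging first over $o$, and then over the $\mathcal O$-orbit of $B$, gives $\operatorname{tr}(P)\operatorname{tr}(P^{-1})\le N^2$. By the equality case of the Cauchy–Schwarz inequality, $P$ is scalar. ■

Every square matrix of operator norm at most one is a convex combination of orthogonal matrices. Theorem 3 therefore implies, for every product operator $g$ and every balanced $B$, that

$$\|PgB\|\le|g|_{\rm op}|B|,\qquad\|P^{-1}gB\|_D\le|g|_{\rm op}|B|.\tag{9}$$

## 4. Lower Bounds for Product-Admissible Norms

We first show that an invariant product-admissible norm singles out one mode at each of our target tensors. We then combine this fact with Theorem 3.

### 4.1 Notation

The unit diagonal tensor of rank $r$ is $T_r=\sum_{i\le r}e_i^{\otimes k}$. For $2r\le d$ and $S\subseteq\mathbb N_k$, let $T^S$ be obtained from $T_r$ by replacing $e_i$ with $e_{i+r}$ in the modes belonging to $S$.

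We index the coordinates of $(\mathbb R^2)^{\otimes k}$ by subsets in the same way. The basis tensor $e_S$ uses the second basis vector of $\mathbb R^2$ exactly in the modes of $S$.

An operator is *Gaussian* if its entries are independent standard normal variables.

### 4.2 Orthogonally Invariant Norms

**Theorem 6** *Let $\|\cdot\|$ be a product-admissible OI-norm and let $1\le r\le d/2$. There is a mode $j$ such that every $X\in\partial\|T_r\|$ satisfies $X_{i_1\dots i_k}=0$ whenever $i_j\le r$, every other index either equals $i_j$ or exceeds $r$, and at least one index exceeds $r$.*

**Proof** *Step 1: reduction to $(\mathbb R^2)^{\otimes k}$.* Define the Euclidean isometry $\iota w=r^{-1/2}\sum_Sw_ST^S$ and the OI-norm $\nu(w)=\|\iota w\|$. The range of $\iota$ is the fixed space of the subgroup of $\mathcal O$ generated by

- permutations of the pairs $(e_i,e_{i+r})$, $i\le r$, applied in all modes at once;
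- the sign change of one such pair in two modes;
- the sign change of one vector $e_i$, $i>2r$, in one mode.

Averaging over this group gives $\|\iota\iota^*W\|\le\|W\|$. Consequently $x\in\partial\nu(w)$ implies $\iota x\in\partial\|\iota w\|$.

If $x\in\partial\nu(w)$, then $\langle x,ow\rangle$ is maximized over orthogonal product operators at $o=\mathrm{Id}$. Differentiating shows that every matrix

$$\mu_j=w_{(j)}x_{(j)}^\top$$

is symmetric.

Let $F=\partial\nu(e_\emptyset)$. Let $\mathcal S$ be the family of nonempty sets $S$ such that $x_S\ne0$ for some $x\in F$. Symmetry of the $\mu_j$ shows that $\mathcal S$ contains no singleton. We shall prove that some $j$ belongs to every member of $\mathcal S$, and we may assume $\mathcal S\ne\emptyset$.

*Step 2: a suitable dual pair.* Let $x^0$ maximize $\prod_{S\in\mathcal S}|x_S|$ on $F$. The maximum is positive, since a convex set is not covered by finitely many hyperplanes none of which contains it. Put $\Delta_S=1/x_S^0$ for $S\in\mathcal S$, and $\Delta_S=1$ otherwise. Coordinates outside $\mathcal S$ are constant on $F$, so optimality gives

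$$\max_{x\in F}\langle x,\Delta\rangle=\langle x^0,\Delta\rangle.$$

For $\varepsilon>0$, set

$$q_\varepsilon(h)=\frac{\nu(e_\emptyset+\varepsilon h)-\nu(e_\emptyset)}{\varepsilon}-\langle x^0,h\rangle.$$

Then $q_\varepsilon\ge0$, and $q_\varepsilon(\Delta)\to0$ as $\varepsilon\to0$. Hence the minimizer $h_\varepsilon$ of $q_\varepsilon(h)+\frac12|h-\Delta|^2$ tends to $\Delta$. Its optimality condition says that

$$x:=x^0+\Delta-h_\varepsilon\in\partial\nu(w),\qquad w:=e_\emptyset+\varepsilon h_\varepsilon.$$

For this pair, the second row of each symmetric matrix $\mu_j$ is $O(\varepsilon)$, while its first diagonal entry tends to $\nu(e_\emptyset)>0$. We rotate $w$ and $x$ through an angle $O(\varepsilon)$ in each mode, so that every $\mu_j$ becomes diagonal with distinct diagonal entries. For $|S|\ge2$, this changes $w_S$ by $O(\varepsilon^2)$. The rotated pair thus satisfies

$$x\to x^0,\qquad w_\emptyset\to1,\qquad w_S=\varepsilon(\Delta_S+o(1))\quad\text{for }|S|\ge2.\tag{10}$$

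*Step 3: use of the representer theorem.* Write $\iota w=(\bigotimes_jR_j)\iota x$, and compress all factors to the first $2r$ coordinates. The matrix $M_j=(\iota w)_{(j)}(\iota x)_{(j)}^\top$ consists of two distinct scalar diagonal blocks of size $r$. It also equals $R_jC_j$, where

$$C_j=(\iota x)_{(j)}\Big(\bigotimes_{l\ne j}R_l\Big)(\iota x)_{(j)}^\top$$

is symmetric. As $M_j$ is symmetric, $R_j$ commutes with $C_j$ and hence with $M_j$. Therefore $R_j=R_{j,0}\oplus R_{j,1}$.

Block $S$ of the representer equation now reads

$$w_ST_r=x_S\Big(\bigotimes_jR_{j,\mathbf 1_S(j)}\Big)T_r\quad\text{in }(\mathbb R^r)^{\otimes k}.$$

If $w_S\ne0$, then $x_S\neq0$, these factors are invertible, and $T_r$ is an eigenvector of their product with eigenvalue $w_S/x_S$. Take the logarithm of the product and use $\langle A^{[j]}T_r,T_r\rangle=\operatorname{tr}A$. This gives

$$\log\frac{w_S}{x_S}=\frac1r\sum_j\log\det R_{j,\mathbf 1_S(j)}.$$

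By (10), for small $\varepsilon$ the identity applies to $S=\emptyset$ and to all $S$ with $|S|\ge2$. Put $a_j=r^{-1}\log(\det R_{j,1}/\det R_{j,0})$. For a constant $C$ independent of $\varepsilon$, we obtain

$$\sum_{j\in S}a_j\ge\log\varepsilon-C\quad(|S|\ge2),\qquad\sum_{j\in S}a_j\le\log\varepsilon+C\quad(S\in\mathcal S).$$

For small $\varepsilon$, the second inequality yields a mode $j$ with $a_j<-2C$. If some $S\in\mathcal S$ omitted $j$, comparing $S\cup\{j\}$ with $S$ would give $a_j\ge-2C$. Thus $j$ belongs to every member of $\mathcal S$.

*Step 4: individual entries.* If $X\in\partial\|T_r\|$, then $\iota^*X\in F$. Hence $\langle X,T^S\rangle=0$ for every nonempty $S$ which omits $j$.

Take a multi-index as in the statement, and put $i=i_j$ and $S=\{l:i_l>r\}$. Signed permutations of $e_{r+1},\dots,e_d$ in any mode preserve $\partial\|T_r\|$, so we may assume $i_l=i+r$ for $l\in S$. The entry is then the $i$-th term of the sum $\langle X,T^S\rangle$. Changing the sign of $e_{i+r}$ in one mode of $S$ reverses this term alone. Both sums vanish, so the entry is zero. ■

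**Corollary 7** *Let $d\ge2$, let $\|\cdot\|$ be a product-admissible OI-norm, and let $I:V\to\mathbb R^m$ be any linear operator with $m<d^{k-1}$. For almost every choice of unit vectors $u_1,\dots,u_k$, the tensor $u_1\otimes\cdots\otimes u_k$ solves neither (1) nor (3), whatever the observations and the loss.*

**Proof** Put $W=u_1\otimes\cdots\otimes u_k$, and let $j$ be the mode given by Theorem 6 for $r=1$. By invariance, every $X\in\partial\|W\|$ satisfies

$$X_{(j)}^\top u_j=\|W\|\bigotimes_{l\ne j}u_l.$$

If $W$ is a solution, then (4) places $\bigotimes_{l\ne j}u_l$ in the subspace $\{I^*(c)_{(j)}^\top u_j:c\in\mathbb R^m\}$. For fixed $u_j$, this is a proper subspace of $(\mathbb R^d)^{\otimes(k-1)}$. The remaining vectors must then lie in the zero set of a nonzero multilinear form, which has measure zero. The set of tuples $(u_1,\dots,u_k)$ for which $W$ solves (3) with $y=I(W)$ is closed, and Fubini's theorem completes the proof. ■

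The corollary includes tensor completion with any fixed set of observed entries.

### 4.3 Gaussian Measurements

In this subsection $k$ is fixed, $d\to\infty$ and $1\le r=o(d)$. The norm may depend on $d$ and $r$, but not on the random operator. "With high probability" means with probability tending to one.

Let $s$ be the least power of two with $s\ge\max\{r,d^{2/3}\}$, and put $n=d-s=(1-o(1))d$. Let $Q$ be the orthogonal projection onto the tensors supported on the last $n$ coordinates in every mode. We first show that a nearly balanced tensor in the range of $Q$ extends to a balanced one.

**Lemma 8** *Let $d$ be large, $W=QW$ and $\lambda=|W|^2/(n-\frac{s}{k-1})$. If $|W_{(j)}|_{\rm op}^2\le\lambda$ for all $j$, then $W=QB$ for a balanced tensor $B$ with $|B|^2=\lambda d$.*

**Proof** Index the first $s$ basis vectors by $x\in\mathbb F_2^{\log_2s}$. The $s^2$ tensors of order $k-1$

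$$s^{-1/2}\sum_x(-1)^{b\cdot x}\,e_{x+a}\otimes e_x\otimes\cdots\otimes e_x,\qquad a,b\in\mathbb F_2^{\log_2s},$$

are orthonormal and balanced. Choose $n\le s^2$ of them, say $E_1,\dots,E_n$.

Let $(\lambda_{j,i},u_{j,i})_{i\le n}$ be orthonormal eigenpairs of $W_{(j)}W_{(j)}^\top$ on the last $n$ coordinates. Define

$$C_j=\sum_{i\le n}\sqrt{\lambda-\lambda_{j,i}}\;u_{j,i}\otimes E_i,$$

with $u_{j,i}$ placed in mode $j$, and put $B=W+\sum_jC_j$.

Any two summands have disjoint coordinate supports in at least two modes. The Gram matrices of their unfoldings therefore add. In mode $j$, the summands $W$ and $C_j$ together contribute $\lambda\,\mathrm{Id}$ on the last $n$ coordinates. Each of the other $k-1$ summands contributes

$$\frac{\lambda n-|W|^2}{s}\,\mathrm{Id}=\frac{\lambda}{k-1}\,\mathrm{Id}$$

on the first $s$ coordinates. Hence $B_{(j)}B_{(j)}^\top=\lambda\,\mathrm{Id}$. ■

**Lemma 9** *Suppose that $\|QB\|\le|B|$ for all balanced $B$. Fix $\rho>0$ and let $q\le\rho rd^{k-1}$. Let $G$ be a Gaussian operator from the range of $Q$ to $\mathbb R^q$, and let $z\in\mathbb R^q$ be an independent standard normal vector. With high probability there is $W'$ in the range of $Q$ with*

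$$GW'=z,\qquad\|W'\|^2\le(\rho+o(1))\,r/d.$$

**Proof** By adding equations, we may assume $q=\lfloor\rho rd^{k-1}\rfloor$. Then $q\to\infty$ and $q=o(n^k)$. Take $W'=G^\top(GG^\top)^{-1}z$. The quantity $|W'|^2=z^\top(GG^\top)^{-1}z$ is distributed as a ratio $\chi^2_q/\chi^2_{n^k-q+1}$. With high probability it equals $(\rho+o(1))r/d$.

By rotation invariance, the direction of $W'$ is that of a standard Gaussian tensor $Y$ in the range of $Q$. With high probability, $|Y|^2=n^k(1+O(1/n))$ and $|Y_{(j)}|_{\rm op}\le n^{(k-1)/2}+2\sqrt n$ for all $j$ (Davidson and Szarek, 2001). Hence

$$|W'_{(j)}|_{\rm op}^2\le(1+O(d^{-1/2}))\,|W'|^2/n.$$

Since $s/n\ge d^{-1/3}$, Lemma 8 applies. It gives $W'=QB$ with $B$ balanced and $|B|=(1+o(1))|W'|$. ■

**Theorem 10** *Fix $\rho\in(0,1)$. For every product-admissible norm there is $o\in\mathcal O$ such that $W_0=r^{-1/2}oT_r$ has the following property. If $I$ is Gaussian, $m\le\rho rd^{k-1}$ and $y=I(W_0)$, then with high probability every solution of (3) satisfies*

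$$|\langle\hat W,W_0\rangle|\le\sqrt\rho+o(1),\qquad|\hat W-W_0|\ge1-\sqrt\rho-o(1).$$

*For an OI-norm, every $o\in\mathcal O$ has this property.*

**Proof** Let $P$ be given by Theorem 3. After an orthogonal change of basis in each mode, its factors are diagonal with nondecreasing entries $p_{j,1}\le\dots\le p_{j,d}$. If the norm is invariant, any orthonormal bases will do. We take $W_0=T_r/\sqrt r$ in these bases, and rescale the norm so that $\prod_jp_{j,r}=1$.

We have $PT_r=gT_d$, where $g$ is a diagonal contraction in the first mode. Also $|P^{-1}Q|_{\rm op}\le1$, since $s\ge r$. Thus (9) gives

$$\|W_0\|_D\le\sqrt{d/r},\qquad\|QB\|\le|B|\quad\text{for all balanced }B.\tag{11}$$

Since $QW_0=0$, the standard normal vector $y$ is independent of the restriction of $I$ to the range of $Q$. Lemma 9 supplies an interpolant $W'$ of small norm. Every solution therefore satisfies

$$|\langle\hat W,W_0\rangle|\le\|W'\|\,\|W_0\|_D\le\sqrt\rho+o(1).$$

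The second inequality follows because $|W_0|=1$. ■

For the matching upper bound we use a consequence of Gordon's theorem (Chandrasekaran et al., 2012, Corollary 3.3 and Proposition 3.6). For $W_0\ne0$, let $\delta$ be the expected squared distance from a standard Gaussian tensor to the cone generated by $\partial\|W_0\|$. If $I$ is Gaussian, $t>0$ and

$$\sqrt{m-1}\ge\sqrt\delta+t,\tag{12}$$

then $W_0$ is the unique solution of (3) for $y=I(W_0)$ with probability at least $1-e^{-t^2/2}$.

**Theorem 11** *Fix $\varepsilon\in(0,1)$, let $I$ be Gaussian and let $y=I(W_0)$.*

*(a) Let the norm be any product-admissible OI-norm and let $W_0=T_r/\sqrt r$. If $m\le(2-\varepsilon)rd^{k-1}$, then with high probability $W_0$ is not a solution of (3).*

*(b) Let the norm be the trace norm of the first unfolding, and let $W_0\ne0$ be any fixed tensor whose first unfolding has rank at most $r$. If $m\ge(2+\varepsilon)rd^{k-1}$, then with high probability $W_0$ is the unique solution of (3).*

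**Proof** (a) Normalize the norm so that (11) holds. In particular,

$$\|W_0\|\ge1/\|W_0\|_D\ge\sqrt{r/d}.$$

Let $j$ be given by Theorem 6. Let $L$ be the span of the basis tensors with $i_j\le r$ and all other indices larger than $r$. Every element of $\partial\|W_0\|$ is orthogonal to $L$, and $\dim L=r(d-r)^{k-1}$.

The tensor $W_0$, the space $L$ and the range of $Q$ are mutually orthogonal, so the corresponding restrictions of $I$ are independent. Condition on $I|_L$. Almost surely, the space

$$K=\{c\in\mathbb R^m:I^*(c)\perp L\}$$

has dimension $\max\{m-\dim L,0\}$. For large $d$, this is at most $(1-\varepsilon/2)rd^{k-1}$.

Apply Lemma 9 to the measurements projected onto $K$. With high probability, there is $W'$ such that

$$I(W'-W_0)\perp K,\qquad\|W'\|<\sqrt{r/d}.$$

If $W_0$ were a solution, (4) would give $X=I^*(c)\in\partial\|W_0\|$, and necessarily $c\in K$. Then

$$\|W_0\|=\langle X,W_0\rangle=\langle X,W'\rangle\le\|W'\|<\sqrt{r/d},$$

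a contradiction.

(b) Let $r'\le r$ be the rank of the unfolding, and put $D=d^{k-1}$. In its singular bases, split a standard Gaussian $d\times D$ matrix into blocks $G_{11},G_{12},G_{21},G_{22}$, with $G_{11}$ of size $r'\times r'$. For $\tau=|G_{22}|_{\rm op}$, the matrix $\tau\,\mathrm{Id}\oplus G_{22}$ lies in the cone generated by the subdifferential.

The variable $\tau$ is independent of $G_{11}$, and $\mathbb E\tau^2\le(\sqrt d+\sqrt D)^2+1$. Therefore

$$\delta\le r(d+D)+r\,\mathbb E\tau^2\le(2+o(1))rd^{k-1}.$$

The claim follows from (12). ■

By part (b) and Fubini's theorem, some operator with $(2+o(1))d^{k-1}$ measurements recovers all but a vanishing proportion of rank one tensors. Thus Corollary 7 is sharp up to a factor $2+o(1)$.

Convexity and invariance alone do not imply these lower bounds. Consider the tensor nuclear norm, whose dual $\|X\|_D$ is the maximum of $\langle X,v_1\otimes\cdots\otimes v_k\rangle$ over unit vectors. Let $W_0=T_1$, and let $\Pi$ retain the entries with at least two indices different from one. If $\sigma$ is the largest distance of a $v_j$ from the line $\mathbb Re_1$, then

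$$\Big|\Big\langle\Pi G,\bigotimes_jv_j\Big\rangle\Big|\le2^k\sigma^2\|G\|_D,\qquad\Big|\Big\langle T_1,\bigotimes_jv_j\Big\rangle\Big|\le1-\sigma^2/2.$$

Hence $2^{k+1}\|G\|_DT_1+\Pi G$ lies in the cone generated by $\partial\|T_1\|$. Subgradients of this kind are due to Yuan and Zhang (2017). For Gaussian $G$ we have $\mathbb E\|G\|_D^2=O(d)$ (Tomioka and Suzuki, 2014), so $\delta=O(d)$ and $O(d)$ measurements suffice. At rank one, requiring (2) therefore costs a factor of order at least $d^{k-2}$.

### 4.4 Related Work

Argyriou et al. (2009, 2010) characterize matrix regularizers which admit representer theorems. Signoretto et al. (2013) prove a representer theorem for multilinear spectral penalties. It places the solution in a tensor product of data spans, with a free core tensor, and so differs from (2). Warmuth and Vishwanathan (2005) derive sample size lower bounds from the standard representer theorem. Their argument uses the small dimension of the span of the data, a restriction which (2) does not impose.

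The closest lower bound is that of Mu et al. (2014). They show that weighted sums of the trace norms of the unfoldings need about $rd^{k-1}$ Gaussian measurements to recover $T_r$ exactly. Oymak et al. (2015) and Kliesch et al. (2019) give related bounds for combinations of norms. These results start from given constituent norms and their Lipschitz constants. Ours start from the form of the solutions, with no formula for the norm.

The sum of the trace norms of all unfoldings is not product-admissible, since it violates Theorem 6. Nevertheless, Theorem 10 extends to it, and to every OI-norm which is constant on $\mathcal B$. Indeed, averaging over the stabilizer of $T_d$ in $\mathcal O$ gives $\|T_d\|\,\|T_d\|_D=d$, so (11) holds for such a norm after scaling. This covers all norms which depend only on the singular values of the $k$ unfoldings.

Several of our tools are classical. The link between balanced tensors and shortest vectors in an orbit is due to Kempf and Ness (1979); see Richardson and Slodowy (1990) for the real case and Bürgisser et al. (2018) for tensor scaling. Parts (a) and (b) of Lemma 4 belong to this theory. The idea behind Lemma 5 is the method of characteristics for Hamilton–Jacobi equations.

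## 5. Conclusion and Future Work

The matrix representer theorem has tensor analogues which learn a factor in every mode. Among orthogonally invariant norms, however, none of them asymptotically improves on the trace norm of one unfolding for worst-case exact recovery of tensors of rank $r=o(d)$ from Gaussian measurements. Dropping invariance can save at most a factor of two.

We do not know whether that factor can in fact be saved. It would also be useful to understand representations with a sum of several product kernels, and to find how the sample size depends on the number of terms.

## Appendix A.

Here we prove Lemma 4. We use standard facts about semialgebraic sets and functions (Bochnak et al., 1998).

**Proof of (a)** Stability is an open condition, by compactness of the unit sphere of $\mathcal A_0$. Since $e^x\ge\max\{x,0\}$, we have

$$|e^AW|\ge|A_+W|\ge c|A|_{\rm op},\qquad A\in\mathcal A_0,\tag{13}$$

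with $c>0$ locally uniform in the stable tensor $W$. By polar decomposition, $g\mapsto|gW|$ has compact sublevel sets on $\mathcal G$.

Conversely, if $A_+W=0$ for a nonzero $A\in\mathcal A_0$, then $e^{tA}W$ stays bounded as $t\to\infty$. Thus compactness of the sublevel sets characterizes stability. It follows that stability is invariant under $\mathcal G$. It is clearly invariant under $\mathcal O$ and nonzero scalars, and hence under all invertible product operators.

For stable $W$, let $A(W)$ minimize $|e^AW|$ over $\mathcal A_0$, and put $\beta(W)=e^{A(W)}W$. This is a shortest vector in the $\mathcal G$-orbit of $W$, and differentiation shows that it is balanced. In particular, the unfoldings of $W$ have rank $d$. ■

We also need uniqueness of $A(W)$. If $B$ is stable and balanced and $0\ne C\in\mathcal A_0$, then $CB\neq0$, and so

$$|e^CB|^2>|B|^2+2\langle CB,B\rangle=|B|^2.$$

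Applying this to the polar decomposition of $e^{A'}e^{-A}$ shows that $A(W)$ is the only $A\in\mathcal A_0$ for which $e^AW$ is balanced. Together with (13), this implies that $\beta$ is continuous. It also shows that $\beta$ fixes $\mathcal B^\circ$.

**Proof of (b)** If $A\in\mathcal A$ and $AB=0$, then (5) gives $A\in\mathcal A_0$, and stability gives $A=0$. The equations (5), taken over a basis of $\mathcal A$, thus have independent gradients at $B$. ■

**Proof of (c)** We first show that the tensors which are not stable lie in a semialgebraic set of codimension at least two.

Put $s=\lfloor d/(4k)\rfloor$ and $t=d-(k-1)s\ge3d/4$. Call a multi-index $(n_1,\dots,n_k)$ *large* if all its entries exceed $s$, or if all but at most one of them are at least $t$. Let $A=\sum_jA_j^{[j]}\ne0$ with traceless $A_j$, and order the eigenvalues of $A_j$ as $a_{j,1}\ge\dots\ge a_{j,d}$. We claim that

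$$\lambda(n_1,\dots,n_k):=\sum_ja_{j,n_j}$$

is positive at some large multi-index.

Suppose not. Divide the indices into the intervals $J_1=[1,s]$, $J_2=(s,t]$ and $J_3=(t,d]$. Draw a multi-index as follows. For each $j$, with probability $s/d$, draw $n_j$ from $J_1$ and all other entries from $J_3$. With the remaining probability, draw all entries from $J_2$. In each case the draws are independent and uniform.

This multi-index is always large, and each entry is uniform on $\mathbb N_d$. Thus $\lambda\le0$ and $\mathbb E\lambda=0$, so $\lambda$ vanishes on the support of the distribution. It follows that $a_{j,\cdot}$ takes constant values $\alpha_j\ge\alpha_j'\ge\alpha_j''$ on the three intervals, with

$$\sum_j\alpha_j'=0,\qquad\alpha_j+\sum_{l\ne j}\alpha_l''=0\quad\text{for all }j.$$

For $l\ne j$, the multi-index with $n_j=1$, $n_l=t$ and all other entries equal to $d$ is large. There $\lambda=\alpha_l'-\alpha_l''$. Hence $\alpha_l'=\alpha_l''$ for all $l$, and then $\alpha_j=\alpha_j'$ for all $j$. Each $A_j$ is therefore scalar and traceless, contradicting $A\ne0$. This proves the claim.

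If $A_+W=0$, the claim and the ordering of the eigenvalues show that $W$ is orthogonal to a space $U_1\otimes\cdots\otimes U_k$ whose dimensions $(n_1,\dots,n_k)$ form a large multi-index. As the $U_j$ range over their Grassmannians, these tensors form a semialgebraic set of codimension at least

$$\prod_jn_j-\sum_jn_j(d-n_j).$$

For large $d$ and the two kinds of large multi-index, this number is at least, respectively,

$$\Big(\frac d{4k}\Big)^k-\frac{kd^2}4\qquad\text{and}\qquad\Big(\frac{3d}4\Big)^{k-1}-d-\frac{3(k-1)d^2}{16}.$$

Both expressions tend to infinity when $k\ge3$. We choose $d_0(k)$ so that they are at least two for $d\ge d_0(k)$.

The set of tensors which are not stable is closed and is contained in finitely many submanifolds of codimension at least two. The stable tensors therefore form a nonempty connected set. Its image under $W\mapsto\beta(W)/|\beta(W)|$ is $\mathcal B^\circ$, which is consequently connected.

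It remains to prove density. Let $B\in\mathcal B$. Choose a nonzero polynomial vanishing on all tensors which are not stable, and a tensor $Y$ at which it does not vanish. Then $W_\varepsilon=(1-\varepsilon)B+\varepsilon Y$ is stable for all small $\varepsilon>0$. Put $A_\varepsilon=A(W_\varepsilon)$.

The operator $e^{A_\varepsilon}$ is the unique element of $\mathcal P$ of determinant one which balances $W_\varepsilon$. It is therefore a semialgebraic function of $\varepsilon$, and both it and its inverse are bounded by a power of $1/\varepsilon$. Thus $|A_\varepsilon|_{\rm op}=O(\log(1/\varepsilon))$.

Using $|\beta(W_\varepsilon)|\le|W_\varepsilon|$, $e^{A}\succeq\mathrm{Id}+A$ and $\langle A_\varepsilon B,B\rangle=0$, we obtain

$$|\beta(W_\varepsilon)-W_\varepsilon|^2\le-2\langle A_\varepsilon W_\varepsilon,W_\varepsilon\rangle=O(\varepsilon\log(1/\varepsilon)).$$

Hence $\beta(W_\varepsilon)/|\beta(W_\varepsilon)|\to B$. ■
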